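# Asymptotic Equivalence of Branching Diffusions and Poisson Experiments: the Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A stationary subcritical branching diffusion with immigration in $\mathbb R^d$ is observed continuously up to time $t$. Its non-degenerate motion, its reproduction law and its immigration measure are known. The branching rate is unknown on a cube, where it is bounded away from zero and lies in a Hölder ball of order $\beta>0$. We prove that this experiment is asymptotically equivalent in Le Cam's sense, on the whole ball, to an explicit two-stage Poisson experiment if and only if $\beta>d/2-1$. Locally, one Poisson process suffices, and after one linear functional is fixed, so does an i.i.d. sample. For $\beta\le d/2-1$, local equivalence around a constant rate fails for every Poisson process whose intensity is the branching rate times a known measure. For $\beta\le d/2$, it fails for the usual Gaussian white noise model.

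*Key words:* branching diffusions, density estimation, Le Cam distance, Poisson processes

## 1. Introduction

Branching diffusions describe populations whose members move, reproduce and die at rates that depend on their location; see Sawyer (1976) for their use in genetics. Löcherbach (2002a, b) obtained their likelihood ratios and their parametric asymptotic theory. Höpfner, Hoffmann & Löcherbach (2002), called HHL below, studied the non-parametric problem on the line. They showed that a branching rate of smoothness $\beta\ge1$ can be estimated at the minimax rate $t^{-\beta/(2\beta+1)}$. Their analysis uses local time and is confined to dimension one. Hammer, Höpfner & Berg (2019) treat the invariant density in $\mathbb R^d$ and the estimation of the diffusion coefficient from discrete data.

### 1.1. Branching diffusions with immigration

The particles follow independent solutions of
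$$d\xi_v=b(\xi_v)\,dv+\sigma(\xi_v)\,dW_v \tag{1}$$
in $\mathbb R^d$. A particle at $x$ dies at rate $\kappa(x)$ and then leaves $j\neq1$ children at $x$ with probability $p_j(x)$. Immigrants arrive at the points of a Poisson random measure with intensity $dv\,\pi(dx)$. An immigrant together with all its descendants is called a *family*.

### 1.2. Objectives

The purpose stated in HHL is to compare this model with density estimation and regression. Equal minimax rates give only a first comparison. A complete one is given by Le Cam's distance: when it tends to zero, every procedure in one experiment has a counterpart in the other with asymptotically the same risk, for every bounded loss.

We carry out this comparison in every dimension, when $\kappa$ is unknown on a cube and all other characteristics are known and satisfy assumptions 1–3 below. The branching diffusion is equivalent to a Poisson experiment exactly when $\beta>d/2-1$. The usual white noise approximation fails as soon as $\beta\le d/2$. Between these two values the model is therefore of Poisson type, like density estimation, although its Gaussian approximation is invalid. Lipschitz rates in dimensions two and three lie in this range.

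The two exponents have a simple meaning. Divide the cube into cells of side $h=t^{-1/(2\beta+d)}$. The number of deaths in a cell has relative variance of order $1/(th^d)$, and these variances add up to $h^{2\beta-d}$. For $d\ge3$, the time spent in a cell has the smaller relative variance $1/(th^{d-2})$, and the sum is $h^{2\beta+2-d}$. The first sum tends to zero when $\beta>d/2$, the second when $\beta>d/2-1$.

Non-parametric equivalence theory starts with Brown & Low (1996) and Nussbaum (1996). For Poisson processes and density estimation see Brown *et al.* (2004), Low & Zhou (2007) and Ray & Schmidt-Hieber (2018). Reiß (2008) proves that regression with random design is equivalent to white noise for Sobolev smoothness above $d/2$.

The closest results for diffusions concern the drift. Delattre & Hoffmann (2002) and Dalalyan & Reiß (2006) treat $d=1$. For $d\ge2$, Dalalyan & Reiß (2007) obtain local equivalence with a Gaussian shift when $\beta>(d-1+\sqrt{2(d-1)^2-1})/2$, without a converse. We know of no published equivalence result for the branching rate.

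Since no Gaussian intermediate experiment is available to us, we work with the point processes directly. There are two obstacles. Deaths occur on the trajectories, which form a null set when $d\ge2$. Moreover, the trajectories depend on the earlier deaths.

### 1.3. Organization of the paper

Section 2 states the equivalence (theorem 1) and its converse (theorem 2). Section 3 develops two tools: a comparison of Cox processes whose local moments agree (theorem 3), and a way to replace diffusion paths by a Lebesgue density (theorem 4). Section 4 proves the main results. Four lemmata are proved in the appendix.

## 2. Statistical setting and main results

### 2.1. Branching diffusions with immigration

Let $I=[0,1)^d$.

**Assumption 1**

*The coefficients $b,\sigma$ are Lipschitz, and (1) has transition densities $q_v(x,y)$ that are $C^1$ in $x$ and in $y$. For each bounded set $U$ there is $C$ such that, for $0<v\le1$,*
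$$q_v+\sqrt v\,(|\nabla_xq_v|+|\nabla_yq_v|)\le Cv^{-d/2}e^{-|x-y|^2/(Cv)}\quad\text{if } x\in U\text{ or }y\in U, \tag{2}$$
$$q_v\ge C^{-1}v^{-d/2}e^{-C|x-y|^2/v}\quad\text{if }x,y\in U. \tag{3}$$

**Assumption 2**

*The mean $\varrho(x)=\sum_jjp_j(x)$ is Lipschitz on $I$, and $\bar\varrho=\sup\varrho<1$. For some $z>1$, $\sup_x\sum_jz^jp_j(x)<\infty$.*

**Assumption 3**

*The measure $\pi$ is finite, non-zero, and has a bounded Lebesgue density.*

Fix $0<l<r$, $L>0$ and $\beta>0$, and let $\beta_0$ be the largest integer strictly below $\beta$. Outside $I$, the branching rate is a known measurable function with values in $[l,r]$. On $I$ it belongs to
$$\Theta=\{\kappa:\ l\le\kappa\le r,\ |\partial^i\kappa(x)-\partial^i\kappa(y)|\le L|x-y|^{\beta-\beta_0}\text{ for }|i|=\beta_0\}.$$
More generally, we call a rate *admissible* if on $I$ it is measurable with values in $[l/2,2r]$.

The experiment $\mathcal E_t$ consists of observing the stationary process, with the trajectories of its particles, during $[0,t]$. The mean density $D^\kappa$ of particles is given by
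$$D^\kappa(y)\,dy=\pi V^\kappa(dy),\qquad V^\kappa f(x)=E_x\int_0^\infty f(\xi_v)\,e^{-\int_0^v[\kappa(1-\varrho)](\xi_u)du}\,dv; \tag{4}$$
see HHL, lemma 1, and Hammer *et al.* (2019), lemma 1.2.5. By lemma 1 below there is $c_*>0$ with $D^\kappa\ge2c_*$ on $I$ for all admissible $\kappa$. Norms of functions are taken on $I$ unless stated otherwise.

### 2.2. Construction of the benchmark experiments

For a finite measure or a density $w$ on $I$, let $\mathcal P(w)$ be the observation of a Poisson process on $I$ with intensity $\kappa w$. We call $w$ the *exposure*. Let $h_*$ be the largest number $2^{-j}$ not exceeding $t^{-1/(2\beta+d)}$, and put
$$\delta=h_*^\beta,\qquad \delta'=h_*^{\beta+1}+t^{-1/2}\log t. \tag{5}$$

The natural exposure $tD^\kappa$ is unknown. We therefore define a two-stage Poisson experiment $\mathcal F_t$.

1. Observe $N_1$ from $\mathcal P(c_*t)$. Let $\hat\kappa$ be the orthogonal projection of $N_1/(c_*t)$ on the functions that are polynomials of degree at most $\beta_0$ on each dyadic cube of side $h_*$. If this function is not admissible, put $\hat\kappa=l$. Let $\hat D=D^{\hat\kappa}$.
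2. Given $N_1$, observe $N_2$ from $\mathcal P(t(\hat D-c_*))$.

The total exposure is $t\hat D$. Lemma 4 shows that $\hat D$ estimates $D^\kappa$ with accuracy $\delta'$. For admissible $\kappa_0$ we accordingly use the neighbourhoods
$$\Theta_t(\kappa_0)=\{\kappa\in\Theta:\|D^\kappa-D^{\kappa_0}\|_2\le\delta'\}.$$
The white noise model associated with $\mathcal P(tD^{\kappa_0})$ is the experiment $\mathcal W_t$ given by
$$dY(x)=2\sqrt{\kappa(x)D^{\kappa_0}(x)}\,dx+t^{-1/2}dW(x),\qquad x\in I. \tag{6}$$

### 2.3. Main results

The deficiency of an experiment $(P_\kappa)$ with respect to $(Q_\kappa)$ on $\Theta'$ is $\inf_K\sup_{\kappa\in\Theta'}\|KP_\kappa-Q_\kappa\|_{TV}$, where $K$ ranges over Markov kernels. Le Cam's distance $\Delta(\cdot,\cdot\,;\Theta')$ is the larger of the two deficiencies (Le Cam & Yang, 2000).

**Theorem 1**

*Grant assumptions 1–3 and let $\beta>d/2-1$. There is $\gamma>0$ such that the following hold, uniformly in admissible $\kappa_0$.*

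*(a) $\Delta(\mathcal E_t,\mathcal F_t;\Theta)=O(t^{-\gamma})$.*

*(b) $\Delta(\mathcal E_t,\mathcal P(tD^{\kappa_0});\Theta_t(\kappa_0))=O(t^{-\gamma})$.*

*(c) Put $\lambda=\int_I\kappa_0D^{\kappa_0}$. On $\{\kappa\in\Theta_t(\kappa_0):\int_I\kappa D^{\kappa_0}=\lambda\}$, the distance between $\mathcal E_t$ and a sample of $\lfloor\lambda t\rfloor$ independent variables with density $\kappa D^{\kappa_0}/\lambda$ on $I$ is $O(t^{-\gamma})$.*

**Theorem 2**

*Grant assumptions 1–3 and let $\kappa_0=(l+r)/2$ on $I$.*

*(a) If $\beta\le d/2-1$, then*
$$\liminf_{t\to\infty}\Delta(\mathcal E_t,\mathcal F_t;\Theta)>0,\qquad\liminf_{t\to\infty}\ \inf_w\ \Delta(\mathcal E_t,\mathcal P(w);\Theta_t(\kappa_0))>0,$$
*where $w$ ranges over all finite measures on $I$.*

*(b) If $\beta\le d/2$, then $\liminf_{t\to\infty}\Delta(\mathcal E_t,\mathcal W_t;\Theta_t(\kappa_0))>0$.*

*Remark 1.* For $d\le2$, theorem 1 covers every $\beta>0$. For $d=1$ and $\beta>1/2$, the Poisson process of theorem 1(b) is equivalent to $\mathcal W_t$ (Ray & Schmidt-Hieber, 2018), so theorem 2(b) is sharp on the line.

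*Example 1.* The explicit densities show that assumption 1 holds for Brownian motion and for Ornstein–Uhlenbeck motion with invertible $\sigma$. It also holds if $\sigma\sigma^\top$ is uniformly elliptic and $b,\sigma$ are bounded with three bounded derivatives (Friedman, 1964; Aronson, 1968). Assumption 2 covers pure killing and constant subcritical binary reproduction.

## 3. Probabilistic tools

Constants $c,C>0$ do not depend on $t$ or $\kappa$. We write $X\lesssim Y$ for $X\le C(\log t)^CY$. A quantity is *negligible* if it is $O(t^{-n})$ for every $n$, and an event is negligible if its probability is. Put
$$\tau=(\log t)^2,\qquad k=t^a,\qquad d'=(d-2)_+,\qquad\alpha=2\beta-d'.$$
The small number $a>0$ is chosen in lemma 7. The hypothesis of theorem 1 is $\alpha>0$.

A *cell* is a half-open dyadic cube in $I$. Let $P_h$ be the orthogonal projection on functions that are polynomials of degree at most $M$ on each cell of side $h$, where $M\ge\beta_0$ is chosen in lemma 3. It also acts on finite signed measures $\nu$, restricted to $I$, and
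$$|P_h\nu|\le Ch^{-d}|\nu|(B)\quad\text{on each cell }B\text{ of side }h. \tag{7}$$

We use three standard facts.

* The Hellinger distance $H$ dominates total variation, and $H^2\le2\|\cdot\|_{TV}$. It decreases under kernels, and $H^2$ is subadditive over products. For Poisson laws,
$$H^2(\mathrm{Poi}(\Lambda),\mathrm{Poi}(\Lambda'))\le\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2. \tag{8}$$
* Superposition and thinning show that $\mathcal P(w+w')$ is equivalent to $\mathcal P(w)\otimes\mathcal P(w')$.
* If two experiments share an observed component with the same law under each $\kappa$, kernels may be applied conditionally on it. The error at $\kappa$ is at most the expected conditional error.

All sample spaces are standard Borel. Our kernels are built from densities and conditional laws, so they can be chosen measurably in the conditioning variable. Some exposures below may fail to be non-negative on a negligible event; there we set them equal to zero.

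### 3.1. The invariant density and occupation times

Let $\|f\|_{-1}=\sup\{\int_Ifu:\|u\|_{H^1(I)}\le1\}$.

**Lemma 1**

*For admissible $\kappa,\kappa'$, we have $c\le D^\kappa\le C$ and $|\nabla D^\kappa|\le C$ on $I$, and*
$$\|D^\kappa-D^{\kappa'}\|_2\le C\|\kappa-\kappa'\|_{-1}.$$

*Proof.* Let $T_v$ be the semigroup of (1). Let $G_0,G_1$ be its resolvents with parameters $l(1-\bar\varrho)/2$ and $2r$. With $f_\kappa=2r-\kappa(1-\varrho)$,
$$G_1\le V^\kappa\le G_0,\qquad V^\kappa=G_1+V^\kappa f_\kappa G_1=G_1+G_1f_\kappa V^\kappa. \tag{9}$$
The Chapman–Kolmogorov equation and (2) give
$$q_v(x,y)+|\nabla_yq_v(x,y)|\le C\qquad(v\ge\tfrac12,\ x\in\mathbb R^d,\ y\in U). \tag{10}$$
Thus $\pi T_v$ has a locally bounded density, uniformly in $v$. So $D^\kappa$ is locally bounded, and its total mass is bounded. The lower bound follows from (3). The gradient bound follows from $D^\kappa=(\pi+f_\kappa D^\kappa)G_1$, (2) and (10).

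For $f\in L^2(I)$ put $u=V^{\kappa'}f$. The resolvent equation gives
$$\int(D^\kappa-D^{\kappa'})f=\int_I(\kappa'-\kappa)(1-\varrho)D^\kappa u.$$
Since $(1-\varrho)D^\kappa$ is Lipschitz, it remains to show $\|u\|_{H^1(I)}\le C\|f\|_2$. By (9), $u=G_1F$ with $|F|\le|f|+CG_0|f|$. By (2) and (10), the norm of $F$ in $L^2(\mathbb R^d)+L^\infty(\mathbb R^d)$ is at most $C\|f\|_2$, and $|T_vF|\le C\|f\|_2$ everywhere for $v\ge1/2$. Hence (2) gives $\|T_vF\|_{H^1(I)}\le C(v\wedge1)^{-1/2}\|f\|_2$. Integrate against $e^{-2rv}dv$. ∎

Let $\mathcal G_s$ be the observation of the complete families that immigrate during a period of length $s$. Then $\mathcal G_{s+s'}$ is equivalent to $\mathcal G_s\otimes\mathcal G_{s'}$. Write $\mu$ for the point measure of death positions and $\eta$ for the total occupation measure. Their mean densities are $s\kappa D^\kappa$ and $sD^\kappa$. The log-likelihood ratio of $\kappa$ to $\kappa'$ is (Löcherbach, 2002a)
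$$\mu(\log(\kappa/\kappa'))-\eta(\kappa-\kappa'). \tag{11}$$
The same formula holds in our Poisson experiments, with $\eta$ the total exposure. Taking expectations, we find that in $\mathcal G_s$, in $\mathcal F_s$, and in $\mathcal P(w)$ with $w\le Cs$, the laws under two admissible rates satisfy
$$H^2\le Cs\|\kappa-\kappa'\|_\infty^2. \tag{12}$$

**Lemma 2**

*The number of members of a family and the sum of their lifetimes have uniformly exponential tails. Let $B\subset[-3,4]^d$ be a cube of side $h\in[1/t,1]$.*

*(a) In $\mathcal G_s$ with $s\le2t$, for any fixed $f$ with $|f|\le1_B$, outside a negligible event*
$$|\eta(f)-E\eta(f)|+|\mu(f)-E\mu(f)|\lesssim1+\sqrt{sh^d}.$$

*(b) The total time $Y$ spent in $B$ by one family satisfies $EY^j\lesssim h^{d+(j-1)(d\wedge2)}$ for $j=2,4$. If $d\ge3$, then $EY^2\le Ch^{d+2}$.*

*Proof.* Reveal the members one at a time, in order of generation. Given the past, each offspring number $X$ satisfies $Ee^{u(X-1)}\le e^{-cu}$ for a fixed small $u>0$. Each lifetime is dominated by an exponential variable of rate $l/2$. This gives the tails.

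For (a), discard the families whose size or total lifetime exceeds $\tau$, which has a negligible effect. Then apply Bernstein's inequality for Poisson sums, with jumps at most $\tau$ and variance at most $C\tau sh^d$.

For (b), put $\Gamma=\sup G_01_B$. Since $T_v1_B\le\min(1,Ch^d(v\wedge1)^{-d/2})$, we have $\Gamma\lesssim h^{d\wedge2}$, and $\Gamma\le Ch^2$ if $d\ge3$. Conditioning on the first death, as in HHL, lemma 2, gives
$$E_xY^2=V^\kappa\Big[2\cdot1_BV^\kappa1_B+\kappa\sum_jj(j-1)p_j\,(V^\kappa1_B)^2\Big](x).$$
Therefore $EY^2\le C\Gamma\,\pi(G_0+G_0^2)1_B\le C\Gamma h^d$.

Write $Y=\sum_iY_i$ as a sum over members. Kac's moment formula gives $E\sum_iY_i^4\le24\Gamma^3EY$. For families of size at most $\tau$ we have $Y^4\le\tau^3\sum_iY_i^4$, and the other families contribute negligibly. ∎

For one ergodic diffusion, the variance bound in (b) corresponds to proposition 1 of Dalalyan & Reiß (2007).

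### 3.2. Exposures with equal moments

Call a dyadic number $h$ *fine* if $h^{\beta\wedge1}\le k^{-2}$. In this subsection $h$ is fine and $J$ is a union of at most $3^d$ cells of side $h$. We consider measures $\Lambda$ on $J$, possibly with a singular part, such that
$$\Lambda\ge ckh^{-d}\,dx,\qquad\Lambda(J)\le Ck. \tag{13}$$
Put $m=\beta_0\vee1$. For a point measure $\nu$ on $J$, let $S(\nu)$ be the list of its moments of order at most $m$ in each cell.

**Lemma 3**

*There is $M=M(a,d,\beta)$ with the following property. Let $\Lambda,\Lambda'$ satisfy (13) and $P_h\Lambda=P_h\Lambda'$. On each cell, let $p$ be a polynomial of degree at most $m$, with $|p|\le C$ and oscillation at most $Ch$. Then $|\Lambda(e^p)-\Lambda'(e^p)|\le Ct^{-4}$. The laws of $S$ under $\mathrm{Poi}(e^p\Lambda)$ and $\mathrm{Poi}(e^p\Lambda')$ differ by at most $Ct^{-4}$ in total variation.*

The point of the next theorem is that its main error term is a product of two small quantities.

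**Theorem 3**

*Let $\omega$ be a random element with known law. Let $\Lambda^0,\Lambda^1$ depend on $\omega$ and satisfy (13), and suppose that $P_h\Lambda^0=P_h\Lambda^1$ is non-random. In experiment $j\in\{0,1\}$ one observes $\omega$ and, given $\omega$, a Poisson process $\nu$ with intensity $\kappa\Lambda^j$. Let $H_*$ be the supremum, over admissible rates, of the Hellinger distance between the two marginal laws of $\nu$.*

*There are kernels in both directions whose squared Hellinger error at every $\kappa\in\Theta$ is at most*
$$C\big\{\operatorname{Var}\Lambda^0(\kappa)+\operatorname{Var}\Lambda^1(\kappa)+k^4h^{2\beta}H_*^2+t^{-4}\big\}. \tag{14}$$

*Proof.* (1) Let $Q^j$ be the law of $\nu$ when the rate is $1$. For bounded $g$, let $Q^j_g$ be the probability proportional to $e^{\nu(g)}Q^j$. As $\Lambda^j(J)$ is non-random, $Q_g^j$ is obtained by drawing $\omega$ with weight proportional to $\exp\Lambda^j(e^g)$ and then drawing $\nu$ from $\mathrm{Poi}(e^g\Lambda^j)$. Under this reweighted joint law, the conditional law of $\omega$ given $\nu$ does not depend on $g$.

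Take $g=\log\kappa$. Subtracting the Taylor polynomials of $\kappa$ shows that $\Lambda^j(\kappa)$ varies with $\omega$ by at most $Ckh^\beta\le C$. So reweighting costs at most $C\operatorname{Var}\Lambda^j(\kappa)$ in $H^2$. It remains to map $Q_g^0$ to $Q_g^1$.

Let $p$ be the cellwise Taylor polynomial of $g$ of degree $\beta_0$, so that $|g-p|\le Ch^\beta$. For large $t$, $e^p$ is admissible. By lemma 3, the weights belonging to $p$ are $1+O(t^{-4})$. Hence
$$H^2(Q_p^0,Q_p^1)\le C(H_*^2+t^{-4}). \tag{15}$$
Lemma 3 also shows that the laws of $S$ under $Q^0_p$ and $Q^1_p$ differ by $O(t^{-4})$.

(2) Choose a version of $Q^1(\cdot\mid S)$ that is carried by the corresponding fibre of $S$ also $Q^0$-almost surely. Let $\tilde Q$ have these conditional laws and the $S$-marginal of $Q^0$. Define $\tilde Q_p$ by tilting as above. Since $\nu(p)$ is a function of $S$,
$$\|\tilde Q_p-Q^1_p\|_{TV}\le Ct^{-4}. \tag{16}$$

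Define a kernel $K$ as follows. Keep $\nu$ with probability $1\wedge(d\tilde Q/dQ^0)(\nu)$. Otherwise draw from $(\tilde Q-Q^0)_+$, conditioned on the same value of $S$. This kernel does not depend on $\kappa$.

Put $R=e^{\nu(g-p)}$, and let $\bar R$ be its conditional mean given $S$ under $(Q^0-\tilde Q)_+$. The measures $(Q^0-\tilde Q)_+$ and $(\tilde Q-Q^0)_+$ have the same $S$-marginal. Therefore
$$K(RQ_p^0)-R\tilde Q_p=(\bar R-R)\,(\tilde Q_p-Q^0_p)_+. \tag{17}$$

(3) The event $\{\nu(J)\le k^2\}$ is determined by $S$. On it, $c\le R\le C$ and $|\bar R-R|\le Ck^2h^\beta$. We use
$$(\sqrt x-\sqrt y)^2\le\frac{(x-y)^2}y,\qquad\frac{(y-x)_+^2}y\le4(\sqrt y-\sqrt x)^2.$$
With (17), these inequalities show that the event contributes at most $Ck^4h^{2\beta}H^2(Q_p^0,\tilde Q_p)$ to $H^2(K(RQ_p^0),R\tilde Q_p)$. By (16), we may replace $\tilde Q_p$ by $Q_p^1$ on this event, at the cost of a constant factor and a term $Ct^{-4}$.

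Finally, $RQ_p^j$ is a multiple of $Q_g^j$ with total mass $\exp O(kh^\beta)$, and it gives negligible mass to $\{\nu(J)>k^2\}$. Normalizing the measures increases their Hellinger distance by at most a constant factor. Now (15) gives (14). The other direction is symmetric. ∎

**Corollary 1**

*Let $w,w'\ge cs$ be densities on $I$, with $s\le t$. There are kernels in both directions between $\mathcal P(w)$ and $\mathcal P(w')$ with the following squared errors at $\kappa\in\Theta$.*

*(a) For any given admissible $\kappa_0$: at most $C\|\kappa-\kappa_0\|_\infty^2\|w-w'\|_2^2/s$.*

*(b) If $h$ is fine, $sh^d\ge k$, $P_hw=P_hw'$, and the averages of $w$ over cells of side $h$ are at most $Cs$: at most $Ck^4h^{2\beta}\|w-w'\|_2^2/s+Ct^{-3}$.*

*Proof.* (a) Thin where $w>w'$, and add a Poisson process with intensity $\kappa_0(w'-w)_+$. The result has intensity $\kappa w'+(\kappa_0-\kappa)(w'-w)_+$. Apply (8).

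(b) In each cell $B$, split the process into $n=\lfloor sh^d/k\rfloor$ independent parts with exposure $w/n$. Apply theorem 3 to each part, with trivial $\omega$. By (8), $H_*^2\le C\int_B(w-w')^2/(sn)$. Add the errors of the at most $t$ parts. ∎

### 3.3. Replacing paths by a density

For $k^2\le s\le t$, let $h_s$ be the dyadic number with $k\le sh_s^d<2^dk$. Call a list $x_1,\dots,x_n$ in $\mathbb R^d$ *sparse* if $n\le s/\sqrt k$ and every dyadic cube of side $h_s$ meeting $[-2,3]^d$ contains at most $\sqrt k$ of its entries.

**Theorem 4**

*Let $h=h_s$ be fine, let $cs\le w\le Cs$, let $(x_i)$ be sparse, and let $0\le\tau_i\le\tau$. Let $\xi^i$ be independent solutions of (1) on $[0,\tau_i]$, started at $x_i$, with total occupation measure $\eta$ on $I$. In the experiment $\mathcal C$ one observes these paths and, conditionally independently given them,*

* *Poisson marks along each path, at rate $\kappa(\xi_v^i)$;*
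* *a Poisson process on $I$ with exposure $w-P_h\eta$.*

*Then $\Delta(\mathcal C,\mathcal P(w);\Theta)^2\lesssim k^5h^\alpha+t^{-3}$.*

*Proof.* Write $P=P_h$. Marks outside $I$, and continuations of the paths beyond $\tau_i$, can be simulated without knowing $\kappa$. By sufficiency, $\mathcal C$ amounts to observing the paths and one Poisson process with exposure $w+(1-P)\eta$. We must remove $(1-P)\eta$.

Put $\varepsilon=h^2/\tau$. Sparseness, (2) and (10) imply, for $v\ge\varepsilon/2$ and $y\in[-1,2]^d$,
$$\sum_i\big(q_v(x_i,y)+\sqrt{v\wedge1}\,|\nabla_yq_v(x_i,y)|\big)\lesssim s/\sqrt k. \tag{18}$$
Split $\eta$ according to the parity of the time interval $[j\varepsilon,(j+1)\varepsilon)$. We remove first the odd part and then the even part, by the same argument. Write $\eta'$ for the part being removed. Write $\eta''$ for the part that remains, which is zero in the second round.

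(1) *Windows and groups.* Cut the paths at the midpoints of the intervals whose parity is opposite to that of $\eta'$. Call the pieces that begin before time $\tau$ *windows*, and call their endpoints the *skeleton*. Given the skeleton, the windows are independent. Each lasts at most $2\varepsilon$.

For a dyadic cube $B$ of side $h$ whose closure meets that of $I$, let *group* $B$ consist of the $n_B$ windows that start in $B$. Let $J_B$ be the union of the cells equal or adjacent to $B$. Every cell lies in exactly $3^d$ sets $J_B$.

In steps (1)–(3) we count only the time that a window of group $B$ spends in $J_B$, and we ignore windows in no group. By (2), the expected time omitted is at most $Cn\tau e^{-ch^2/\varepsilon}$. This is negligible, and so is its effect on the experiments.

The variable $\varepsilon n_B$ is a sum of independent contributions from the paths, each at most $C\tau$. By (18) its mean is $\lesssim\sqrt k$. Bernstein's inequality shows that, outside a negligible set of skeletons,
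$$\varepsilon n_B\lesssim\sqrt k\quad\text{for all }B. \tag{19}$$
Fix such a skeleton. By (7), the projections of all the occupation measures below, and of their conditional means, are $\lesssim s/\sqrt k=o(s)$.

(2) *Passing to a conditional mean.* Let $\bar\eta$ be the conditional mean of $\eta'$ given the skeleton, with the contribution of the time interval $[0,\varepsilon)$ left out. A subscript $B$ denotes the share of group $B$. On $J_B$ put
$$\Lambda^0=3^{-d}w+(1-P)(\eta''_B+\eta'_B),\qquad\Lambda^1=3^{-d}w+(1-P)(\eta''_B+\bar\eta_B).$$
Their sums over $B$ are $w+(1-P)(\eta''+\eta')$ and $w+(1-P)(\eta''+\bar\eta)$. Thus, given the skeleton, the experiments with these two exposures are equivalent to products over the groups.

Theorem 3 applies to each factor, with $\omega$ the windows of the group. Since $|\kappa-P\kappa|\le Ch^\beta$,
$$\operatorname{Var}\Lambda^j(\kappa)\le Cn_B\varepsilon^2h^{2\beta}\lesssim k\varepsilon h^{2\beta}.$$

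(3) *The bound on $H_*$.* Each $\Lambda^j$ has the form $W+X-PX$. Here $W$ is non-random, and $X$ is a sum of $n_B$ independent random measures of mass at most $2\varepsilon$. By (8), replacing $PX$ by its mean changes the law of the point process, in $H^2$, by at most
$$CE\|PX-EPX\|_2^2/s\le Cn_B\varepsilon^2/(sh^d)\lesssim\varepsilon.$$

A Cox process of total intensity at most $C\varepsilon$ is within $C\varepsilon^2$, in total variation, of the Poisson process with the same mean. To see this, expand both laws on configurations with at most one point. Applying this to each window shows that the point process is within $H^2\lesssim k\varepsilon$ of the Poisson process with exposure $E\Lambda^j$.

The measures $E\Lambda^0$ and $E\Lambda^1$ differ only through the initial time interval, so their difference has total variation at most $C\sqrt k\,\varepsilon$. Thus $H_*^2\lesssim k\varepsilon$. Summing (14) over the $O(h^{-d})$ groups gives a squared error $\lesssim k^5h^{2\beta+2-d}+t^{-3}$.

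(4) *Removing the conditional mean.* We show that $\bar\eta$ has a density and that
$$E\|(1-P)\bar\eta\|_2^2\lesssim s^2h^2+sh^{-d'}\le Cskh^{-d'}. \tag{20}$$
By (18), $E\bar\eta$ has Lipschitz constant $\lesssim s$. This accounts for the term $s^2h^2$. The shares $\bar\eta_i$ of the different paths are independent, so it remains to prove $E\|\bar\eta_i\|_2^2\lesssim h^{-d'}$.

We have $\bar\eta_i\le\sum_jz_j$, where $z_j$ is the conditional mean occupation density of the interval $[j\varepsilon,(j+1)\varepsilon)$, and $j\ge1$ has the relevant parity. This interval is the middle half of its window. If the window runs from $x$ to $x'$, then $z_j$ is the integral over $v\in[\varepsilon/2,3\varepsilon/2]$ of the bridge density
$$\psi(y)=q_v(x,y)\,q_{2\varepsilon-v}(y,x')/q_{2\varepsilon}(x,x').$$
Since $\int\psi=1$, (2) gives
$$\int q_{2\varepsilon}(x,x')\|\psi\|_2^2\,dx'\le\int\sup_{y\in I}q_v(x,y)q_{2\varepsilon-v}(y,x')\,dx'\le C\varepsilon^{-d/2}.$$
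Hence $\sum_jE\|z_j\|_2^2\lesssim\varepsilon^{1-d/2}$.

Given the path up to the end of the window containing interval $j$, the mean of $\sum_{j'>j}z_{j'}(y)$ is at most
$$C\int_{\varepsilon/2}^{\tau+1}(v\wedge1)^{-d/2}dv\lesssim h^{-d'}.$$
As $\sum_j\int z_j\le C\tau$, the cross terms are also $\lesssim h^{-d'}$. This proves (20).

Now condition on the paths. Split the exposure into $w/2+(1-P)\eta''$ and $w/2+(1-P)\bar\eta$. By corollary 1(b) and (20), the second part can be changed to $w/2$ with squared error $\lesssim k^5h^\alpha+t^{-3}$. This removes $\eta'$. After both rounds the exposure is $w$, and the paths carry no information. ∎

## 4. Proofs

### 4.1. Preliminaries

Let $\Pi_h$ be the projection on cellwise polynomials of degree at most $\beta_0$. Poincaré's inequality gives $\|u-\Pi_hu\|_2\le Ch\|u\|_{H^1(I)}$. By telescoping over dyadic scales,
$$\|X\|_{-1}\le C\sum_{h\le h'\le1}h'\,\|\Pi_{h'}X\|_2\qquad\text{if }X=\Pi_hX. \tag{21}$$
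From (5) we also have
$$t^{-1/2}\sum_{h_*\le h'\le1}h'^{\,1-d/2}\le C\delta',\qquad t\delta'^2\lesssim h_*^{-d'}. \tag{22}$$
The next two lemmata hold for every $\beta>0$.

**Lemma 4**

*In $\mathcal G_s$ with $t/2\le s\le2t$, and in $\mathcal P(w)$ with $ct\le w\le Ct$, there is an admissible estimator with $\|\hat\kappa-\kappa\|_\infty\lesssim\delta$ outside a negligible event, uniformly on $\Theta$. The estimator in $\mathcal F_t$ has this property, and it satisfies $E\|\hat D-D^\kappa\|_2^2\le C\delta'^2$.*

**Lemma 5**

*$\Delta(\mathcal E_t,\mathcal G_t;\Theta)\lesssim\delta$.*

### 4.2. Proof of theorem 1

We convert a Poisson process into families in small batches. Each batch uses up an amount of exposure equal to its projected occupation measure.

**Lemma 6**

*Let $k^2\le s\le t$, let $h=h_s$ be fine, and let $cs\le w\le Cs$. Consider the experiment in which one observes $\mathcal G_{s/k}$, with occupation measure $\eta$, and then $\mathcal P(w-P_h\eta)$. Its squared distance to $\mathcal P(w)$ on $\Theta$ is $\lesssim k^5h^\alpha+t^{-3}$.*

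*Proof.* Note that $(s/k)h^d\le2^d$. By lemma 2, outside a negligible event, the birth positions and the death positions of the batch form sparse lists, there are at most $\tau$ generations, and
$$\eta(B)\lesssim1\quad\text{for all cells of side }h. \tag{23}$$

Let $\eta_{<n}$ be the occupation measure of the generations before $n$. Let $\mathcal X_n$ be the observation of these generations, of the birth positions of generation $n$, and of $\mathcal P(w_n)$, where $w_n=w-P_h\eta_{<n}$. By (7) and (23), $w_n=w+o(s)$ uniformly. Immigration has a known law, so $\mathcal X_0$ is equivalent to $\mathcal P(w)$.

In $\mathcal X_n$, condition on everything except the Poisson process. Apply theorem 4, with the birth positions as starting points and $\tau_i=\tau$. Outside a negligible event, each resulting path carries a mark. Cut it at its first mark. The initial pieces have the law of the lives of generation $n$.

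Now condition also on these initial pieces. By the strong Markov property, the remaining pieces are independent marked paths. They start at the death positions and have known durations. If $\tilde\eta$ is their occupation measure, the current exposure is $w_{n+1}-P_h\tilde\eta$. This is again the experiment $\mathcal C$ of theorem 4. Applying that theorem in the opposite direction replaces it by $\mathcal P(w_{n+1})$.

Finally, draw the offspring numbers from their known laws. This gives $\mathcal X_{n+1}$. Every step is valid in both directions, and $\lceil\tau\rceil$ such steps complete the batch. ∎

**Lemma 7**

*Let $\alpha>0$ and let $a$ be small enough. There is $\gamma>0$ such that, for admissible $\kappa_0,\kappa_1$ and $D=D^{\kappa_1}$, the distance between $\mathcal G_{t/2}$ and $\mathcal P(tD/2)$ is at most $Ct^{-\gamma}$ on*
$$\{\kappa\in\Theta:\ \|\kappa-\kappa_0\|_\infty\le k\delta,\ \|D^\kappa-D\|_2\le k\delta'\}.$$

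*Proof.* Put $\bar h=\max(h_*,2(k\delta)^{1/d})$. Choose $a$ so small that $k^3\delta\le1$, that all dyadic $h\le\bar h$ are fine, and that $k^8\bar h^\alpha\le1$, for large $t$.

(1) Let $1/\delta\le s\le t/2$ and $s'=s-s/k$. Then $h_s\le\bar h$. Lemma 6 replaces $\mathcal P(sD)$ by $\mathcal G_{s/k}$ followed by a Poisson process with exposure $sD-P_{h_s}\eta$. Conditionally on the batch, we change this exposure to $s'D$.

Put $X=\eta-(s/k)D$ and $w_h=s'D-P_hX$ for dyadic $h\ge h_s$. These quantities are observable. By (7) and (23), $cs\le w_h\le Cs$ outside a negligible event. Apply lemma 2(b) to an orthonormal basis of cellwise polynomials, and use (22) for the mean of $X$. This gives
$$E\|P_hX\|_2^2/s\lesssim h^{-d'}+s\delta'^2\lesssim h^{-d'}+h_*^{-d'}. \tag{24}$$
We now make three changes. The squared errors are given up to terms $Ct^{-3}$.

* The difference between $sD-P_{h_s}\eta$ and $w_{h_s}$ is $(s/k)(D-P_{h_s}D)$. As $D$ is Lipschitz, corollary 1(b) removes it with squared error at most $Ck^4h_s^\alpha$.
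* For $h_s\le h<h_*$, we have $P_{2h}w_h=P_{2h}w_{2h}$. By corollary 1(b) and (24), passing from $w_h$ to $w_{2h}$ has squared error $\lesssim k^4h^\alpha$.
* At $h=h_s\vee h_*$, corollary 1(a) and (24) change $w_h$ to $s'D$ with squared error $\lesssim k^2\delta^2h_*^{-d'}=k^2h_*^\alpha$.

Thus the distance between $\mathcal P(sD)$ and $\mathcal G_{s/k}\otimes\mathcal P(s'D)$ is $\lesssim k^{5/2}\bar h^{\alpha/2}+t^{-3/2}$.

(2) Start at $s=t/2$ and repeat step (1) until $s<1/\delta$. This takes $\lesssim k$ steps. For the remaining $s$, (12) shows that both $\mathcal P(sD)$ and $\mathcal G_s$ can be simulated under $\kappa_0$ with error at most $Ck\sqrt\delta$. The total error is
$$\lesssim k^{7/2}\bar h^{\alpha/2}+kt^{-3/2}+k\sqrt\delta\le Ck^{-1/2}.\qquad∎$$

Treating coarse and fine scales of a random design differently goes back to Brown *et al.* (2002) and Reiß (2008). The sample splitting below follows Nussbaum (1996).

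*Proof of theorem 1.* By lemma 5 we may replace $\mathcal E_t$ by $\mathcal G_t$. The exponent $\gamma>0$ may decrease from line to line.

(a) Split $N_1$ into independent halves $N_1',N_1''$. Let $\hat\kappa',\hat D'$ be the estimators of $\mathcal F_{t/2}$, computed from $N_1'$. By corollary 1(a), lemma 4 and (22), the exposure of $N_2$ can be changed to $t(\hat D'-c_*)$ with squared error $\lesssim t\delta^2\delta'^2\lesssim h_*^\alpha$.

Given $N_1'$, the remaining observations are then equivalent to
$$\mathcal P\big(\tfrac t2(\hat D'-c_*)\big)\otimes\mathcal P\big(\tfrac t2\hat D'\big).$$
With probability $1-O(k^{-2})$, the true rate lies in the set of lemma 7 with $\kappa_0=\kappa_1=\hat\kappa'$. So the last factor can be replaced by $\mathcal G_{t/2}$, and
$$\Delta(\mathcal F_t,\mathcal F_{t/2}\otimes\mathcal G_{t/2};\Theta)\le Ct^{-\gamma}.$$

Iterate this bound until the index of $\mathcal F$ is a number $s$ of order $1/\delta$. We arrive at $\mathcal F_s\otimes\mathcal G_{t-s}$ with total error $O(\delta^\gamma)$. By (12) and lemma 4, both $\mathcal F_s$ and $\mathcal G_s$ can be simulated from $\mathcal G_{t-s}$ with error $\lesssim\sqrt\delta$. This proves (a).

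(b) Put $D=D^{\kappa_0}$ and write $\mathcal G_t=\mathcal G_{t/2}\otimes\mathcal G_{t/2}$. Estimate $\kappa$ from the first factor, and use lemma 7 to replace the second by $\mathcal P(tD/2)$. Then estimate $\kappa$ from this Poisson process, and replace the first factor in the same way.

(c) This is the usual Poissonization argument (see Low & Zhou, 2007). Put $t_\pm=t\pm\sqrt t\log t$. On the given parameter set, the number of Poisson points has a known law. Up to negligible errors, the sample can therefore be obtained from $\mathcal P(t_+D)$, and $\mathcal P(t_-D)$ can be obtained from the sample. Split off $\mathcal P(tD/2)$ from both Poisson experiments and use it to estimate $\kappa$. Corollary 1(a) shows that their distance is $\lesssim\delta$. Now apply (b). ∎

### 4.3. Proof of theorem 2

As in Brown & Zhang (1998), we compare Bayes risks. We use a prior with three values per cell, for which all Poisson posteriors satisfy an exact algebraic constraint. Again we may replace $\mathcal E_t$ by $\mathcal G_t$. Write $D_0=D^{\kappa_0}$.

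Let $h=h_*/A$, where $A$ is a large power of two, fixed below. Constants do not depend on $A$ unless this is stated. Take a smooth $\psi\neq0$ with compact support in $(0,1)^d$ and $\int\psi=0$. For each cell $B=x_B+hI$, put $g_B(x)=h^\beta\psi((x-x_B)/h)$. The prior is
$$\kappa=\kappa_*\exp\Big(\sum_B\theta_Bg_B\Big),\qquad\theta_B\text{ independent and uniform on }\{-1,0,1\}.$$
The constant $\kappa_*=\kappa_0+O(h^{2\beta})$ is chosen so that the cell averages of $\kappa$ have mean $\kappa_0$. If $\psi$ is small enough, then $\kappa\in\Theta$ for large $t$.

Let $X$ be the cellwise average of $\kappa-\kappa_0$. Then $\|\kappa-\kappa_0-X\|_{-1}\le Ch^{\beta+1}$. The values of $X$ are independent, centred and $O(h^{2\beta})$, so $E\|\Pi_{h'}X\|_2^2\le Ch^{4\beta}(h/h')^d$. By (21) and (22), $E\|X\|_{-1}=o(\delta')$. For large $A$, lemma 1 now shows that the prior mass of $\Theta_t(\kappa_0)$ tends to one, and that $E\|D^\kappa-D_0\|_2\le\delta'$ for large $t$.

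In each experiment considered here, the likelihood relative to $\kappa_*$ has the form
$$\prod_B\exp(\theta_B\lambda_B-\theta_B^2\vartheta_B), \tag{25}$$
with observable $\lambda_B,\vartheta_B$. Probabilities in the next lemma refer to the joint law of the parameter and the data.

**Lemma 8**

*Let $\mathcal B$ be a set of $N$ cells, let $z_B\in[0,1]$ and $0<u\le1$, and suppose $Nu^2\ge c_2$. Here $c_2$ and $\zeta$ are positive constants. Suppose that two experiments have likelihoods of the form (25), and that*
$$\frac1N\sum_{B\in\mathcal B}P(\vartheta_B\ge z_B+u,\ |\lambda_B|\le1)\ge\zeta\quad\text{in the first}, \tag{26}$$
$$\frac1N\sum_{B\in\mathcal B}E|\vartheta_B-z_B|\le\zeta u/18\quad\text{in the second}. \tag{27}$$
*Then the deficiency of the second with respect to the first on $\Theta_t(\kappa_0)$ is at least $c(\zeta,c_2)-o(1)$, where $c(\zeta,c_2)>0$.*

Put $f_B=\kappa_*(\cosh g_B-1)$ and $z_B=t\int f_BD_0$. Then $0\le z_B\le Cth^{2\beta+d}\le CA^{-2\beta-d}$. In $\mathcal G_t$, formula (11) gives
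$$\vartheta_B=\eta(f_B),\qquad\lambda_B=(\mu-\kappa\eta)(g_B)+\eta(\kappa g_B-\kappa_*\sinh g_B).$$
The same formulas hold in the Poisson experiments, with $\eta$ the total exposure. The first term of $\lambda_B$ is centred, with variance $E\eta(\kappa g_B^2)$. The second is at most $C\eta(g_B^2)$ in absolute value. Hence
$$E|\lambda_B|\le C\big(\sqrt{E\vartheta_B}+E\vartheta_B\big). \tag{28}$$

From now on, $\mathcal B$ is any set containing at least half of the cells. We have
$$\frac1N\sum_{B\in\mathcal B}E\Big|t\int f_BD^\kappa-z_B\Big|\le Cth^{2\beta+d}\delta'. \tag{29}$$
By lemma 4, (29) also holds with $\hat D$ in place of $D^\kappa$.

*Proof of theorem 2(a).* Here $d\ge3$.

(1) Fix $\kappa$ in the support of the prior. On a subcube of $B$ of side $ch$, we have $f_B\ge ch^{2\beta}$. Consider the event that an immigrant is alive and in this subcube at an age $v\in[1/2,1]$, and again at an age in $[v+h^2,v+2h^2]$. Integrating (3) over these two ages shows that its occupation time has second moment at least $ch^{d+2}$. With lemma 2(b), we obtain in $\mathcal G_t$
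$$2u\le(\operatorname{Var}\vartheta_B)^{1/2}\le Cu,\qquad u=c\,(th^{4\beta+d+2})^{1/2}\to0.$$
The assumption $\beta\le d/2-1$ implies that $Nu^2$ is bounded below by a positive constant depending on $A$.

The variable $\vartheta_B$ is compound Poisson. By lemma 2(b), its fourth cumulant divided by its squared variance is $\lesssim1/(th^{d-2})$, which tends to zero. So $\vartheta_B$ is asymptotically normal, uniformly in $B$ and $\kappa$.

The right side of (29) is at most $CA^{1-d/2}u$. Thus, in $\mathcal G_t$,
$$\frac1N\sum_{B\in\mathcal B}E|\vartheta_B-z_B|\le C_1u. \tag{30}$$
Put $C_2=36C_1$. Combine asymptotic normality with Markov's inequality applied to (28) and (29). We obtain $\zeta>0$, independent of $A$, such that for large $A$ and $t$
$$\frac1N\sum_{B\in\mathcal B}P\big(\vartheta_B\ge z_B+(C_2+1)u,\ |\lambda_B|\le1\big)\ge\zeta. \tag{31}$$

(2) In $\mathcal F_t$ we have $\vartheta_B=t\int f_B\hat D$. By (29) for $\hat D$, condition (27) holds if $A$ is large. Lemma 8, with $\mathcal G_t$ as the first experiment, proves the first assertion.

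(3) In $\mathcal P(w)$ we have $\vartheta_B=w(f_B)$. Suppose first that $w(f_B)<z_B+C_2u$ for at least half of the cells. Apply lemma 8 to these cells, with $w(f_B)$ in place of $z_B$. By (31), $\mathcal G_t$ satisfies (26). In $\mathcal P(w)$, the left side of (27) is zero.

Otherwise, let $\mathcal B$ be the set of cells with $w(f_B)\ge z_B+C_2u$. Thin the Poisson process in each of them so that equality holds. By (28), for large $A$ the thinned experiment satisfies (26) with $\zeta=1/2$ and with $C_2u$ in place of $u$. By (30), $\mathcal G_t$ satisfies the corresponding condition (27). So $\mathcal G_t$ has deficiency bounded away from zero with respect to the thinned experiment, and hence with respect to $\mathcal P(w)$.

In both cases the lower bound does not depend on $w$. ∎

*Proof of theorem 2(b).* On a cell $B$, put $F_\theta=2\sqrt{\kappa_*D_0}\,(e^{\theta g_B/2}-1)$. In $\mathcal W_t$,
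$$\vartheta_B=\frac t4\big(\|F_1\|_2^2+\|F_{-1}\|_2^2\big)-\frac t2\int(F_1+F_{-1})F_{\theta_B}-\frac{\sqrt t}2\int(F_1+F_{-1})\,dW.$$
The function $F_1+F_{-1}$ is of exact order $g_B^2$. Thus, given $\kappa$, the variable $\vartheta_B$ is Gaussian with standard deviation at least $2u$, where now $u=c\,(th^{4\beta+d})^{1/2}$. Its mean is
$$z_B+O(th^{3\beta+d})=z_B+O(A^{-\beta-d/2}u).$$
The mean and variance of $\lambda_B$ are $O(A^{-2\beta-d})$. For large $A$, $\mathcal W_t$ therefore satisfies (26) with $\zeta=1/10$.

In $\mathcal G_t$, lemma 2(b), (29) and (22) show that the left side of (27) is $\lesssim h^{(d\wedge2)/2}u=o(u)$. Finally, $Nu^2\ge cth^{4\beta}$ is bounded below when $\beta\le d/2$. Apply lemma 8. ∎

## 5. Concluding remarks

Under assumptions 1–3 and for $\beta>d/2-1$, every decision problem about the branching rate with bounded loss reduces asymptotically to a problem about a Poisson intensity. This covers estimation, testing and confidence sets. No local time is needed, and the threshold cannot be lowered.

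We have not tried to optimize the exponent $\gamma$. The kernels depend on $\beta$, and they use the knowledge of the motion, because theorem 4 resamples pieces of trajectories. Our results do not cover an unknown drift, interacting particles, or a rate that is unknown on all of $\mathbb R^d$.

## 6. Appendix

*Proof of lemma 3.* Different cells are independent, so consider one cell, rescaled to $I$. Let $\phi=(1,\phi_1,\dots,\phi_n)$ list the monomials of degree at most $m$. Then $S=\nu(\phi)$ takes values in $\mathbb Z\times\mathbb R^n$. For $u=(u_0,u')$ in the dual group $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^n$, put $\chi(u)=\int_Ie^{iu\cdot\phi}dy$.

The van der Corput inequality for polynomials on a cube (Carbery *et al.*, 1999) states that $|\chi(u)|\le C|u'|^{-1/m}$. Also $1-\operatorname{Re}\chi(u)\ge c(1\wedge|u|^2)$. Indeed, the left side vanishes only at $0$, has a positive definite Hessian there, and tends to $1$ at infinity.

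By (13), both $e^p\Lambda$ and $e^p\Lambda'$ dominate $k'dy$ with $k'=ck$. Hence the two laws of $S$ are $F*G$ and $F*G'$, where $F,G,G'$ are compound Poisson and $\hat F=e^{k'(\chi-1)}$.

Delete from $F$ the negligible part with fewer than $j_0=m(n+1)$ points, and call the rest $F_0$. Where $|\chi|\le1/2$, we have $|\hat F_0|\le(k'|\chi|)^{j_0}e^{-k'/2}$. This bound has a negligible integral. On the remaining bounded set, $|\hat F_0(u)|$ is negligible for $|u|>k^{-1/3}$. So $\int_{|u|>k^{-1/3}}|\hat F_0|$ is negligible.

Let $|u|\le k^{-1/3}$. Then $e^{p+iu\cdot\phi}$ is a bounded constant times the exponential of a polynomial of degree at most $m$ and size $O(k^{-1/3})$. Expand this exponential to order $\lfloor M/m\rfloor$. The expansion has degree at most $M$, so $\Lambda-\Lambda'$ annihilates it. Therefore
$$|(\Lambda-\Lambda')(e^{p+iu\cdot\phi})|\le Ck^{1-M/(3m)}.$$
At $u=0$ this bounds $|\Lambda(e^p)-\Lambda'(e^p)|$. The exponents of $\hat G$ and $\hat G'$ have non-positive real parts, so it also gives $|\hat G(u)-\hat G'(u)|\le Ck^{1-M/(3m)}$.

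By Fourier inversion, the densities of $F_0*G$ and $F_0*G'$ differ uniformly by at most $Ck^{1-M/(3m)}$. Up to negligible mass, both measures are carried by $[0,k^2]^{n+1}$. It suffices to choose $M$ with $a(M/(3m)-2n-3)\ge4$. ∎

*Proof of lemma 4.* In $\mathcal P(w)$, let $\mu$ be the observed process and $\eta=w$. In both experiments, define $\hat\kappa$ in the range of $\Pi_{h_*}$ by requiring $\eta(\hat\kappa f)=\mu(f)$ for all $f$ in that range. Put $\hat\kappa=l$ if these equations have no unique solution or if the solution is not admissible. For $w=c_*t$ this is the estimator of $\mathcal F_t$.

On a cell, use the rescaled monomials as a basis. Apply lemma 2(a), or Bernstein's inequality in the Poisson case. Outside a negligible event, the eigenvalues of the Gram matrix are of order $th_*^d$, and $|(\mu-\kappa\eta)(f)|\lesssim(th_*^d)^{1/2}$ for each basis function $f$. Since $\kappa$ is within $C\delta$ of its Taylor polynomial,
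$$\|\hat\kappa-\kappa\|_\infty\lesssim\delta+(th_*^d)^{-1/2}\le C\delta.$$

In $\mathcal F_t$, put $X=\Pi_{h_*}(N_1/(c_*t)-\kappa)$. Then $E\|\Pi_{h'}X\|_2^2\le C/(th'^d)$ for $h'\ge h_*$. By (21) and (22), $E\|X\|_{-1}^2\le C\delta'^2$. Also $\|\kappa-\Pi_{h_*}\kappa\|_{-1}\le Ch_*^{\beta+1}$. Lemma 1 concludes the proof. ∎

*Proof of lemma 5.* The stationary process is the superposition of the families that immigrate at all real times. By the exponential tails in lemma 2, the following holds outside a negligible event. The observation on $[0,t]$ is determined by the families immigrating in $[-\tau,t]$, and it determines those immigrating in $[0,t-\tau]$.

Thus, up to negligible errors, both $\mathcal E_t$ and $\mathcal G_t$ are at most as informative as $\mathcal G_{t+\tau}$ and at least as informative as $\mathcal G_{t-\tau}$. From $\mathcal G_{t-\tau}$, compute $\hat\kappa$ and simulate $\mathcal G_{2\tau}$ with this rate. By (12) and lemma 4, this reproduces $\mathcal G_{t+\tau}$ with error $\lesssim\delta$. ∎

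*Proof of lemma 8.* By (25), the $\theta_B$ are independent under the posterior. The probabilities of $-1,0,1$ are $\rho_Be^{-\lambda_B-\vartheta_B}$, $\rho_B$ and $\rho_Be^{\lambda_B-\vartheta_B}$, where $\rho_B$ is the normalizing factor.

For each $B\in\mathcal B$, the statistician either passes, with gain $0$, or announces $y\in[-1,1]$, with gain
$$1_{\{\theta_B=0\}}-\tfrac12e^{z_B}\big(e^{-y}1_{\{\theta_B=1\}}+e^{y}1_{\{\theta_B=-1\}}\big).$$
The posterior mean of this gain is
$$\rho_B\big(1-e^{z_B-\vartheta_B}\cosh(\lambda_B-y)\big)\le(\vartheta_B-z_B)_+. \tag{32}$$

Let $Z$ be the total gain divided by $Nu$, and let $\bar Z$ be its posterior mean. For every action, the posterior variance of $Z$ is at most $v=C/c_2$. Take as utility $\Phi(Z)$, where $\Phi(x)=(-K)\vee(x\wedge K)$ and $K\ge2$.

In the second experiment, (27) and (32) show that every procedure satisfies
$$E\Phi(Z)\le E\Phi(Z-\bar Z)+E\bar Z_+\le v/K+\zeta/18.$$

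In the first experiment, announce $y=\lambda_B$ on the event in (26), and pass otherwise. On that event $\rho_B\ge1/(1+2\cosh1)$, so the left side of (32) is at least $u/9$. Hence $\bar Z\ge F/9$, where $F\in[0,1]$ is the fraction of cells in which a value is announced. It follows that
$$E\Phi(Z)\ge E\Phi(Z-\bar Z+F/9)\ge\zeta/9-v/(K-1).$$

For $K=K(\zeta,c_2)$ large enough, the two Bayes utilities differ by at least $\zeta/36$. The utility is bounded by $K$, and the prior mass outside $\Theta_t(\kappa_0)$ tends to zero. So the deficiency is at least $\zeta/(72K)-o(1)$. ∎
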